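# The Complexity of Selfish Computation Offloading to Multiple Edge Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ mobile users that choose selfishly between computing locally and offloading through an access point (AP) in their range. Each AP is attached to one of several edge clouds, and both the APs and the clouds suffer from congestion. For a single cloud, Jošilo and Dán showed that a pure Nash equilibrium can be computed efficiently. We show that with many clouds a pure equilibrium always exists, but computing one is PPAD-complete, even with identical clouds, two kinds of tasks and at most two APs per user. For user-specific affine costs, computing an $\alpha$-approximate pure equilibrium is PPAD-complete for every fixed rational $1\le\alpha<\sqrt2$, whereas $O(K\log K)$ best replies suffice for every fixed $\alpha>e^2$. For every fixed number of clouds we give a centralized polynomial time algorithm for an exact equilibrium. Selfish play cannot replace this algorithm: with two clouds and user-specific affine costs, the arrival of one user can make every equilibrium unreachable by improvement steps.

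## I. Introduction

A mobile device can save time and energy by sending a demanding task to a nearby cloud. When many devices do so, they compete for the bandwidth of the access points and for the processors of the cloud. Some tasks mainly need bandwidth and others mainly need processing, so the devices disagree about which kind of congestion matters. An operator that cannot dictate their choices needs an allocation that no device wants to leave, that is, a pure Nash equilibrium.

Jošilo and Dán [1] studied this problem for many access points and one cloud of limited capacity. They found that selfish improvements may cycle, but that an equilibrium can be computed by adding the users one at a time and scheduling best replies after each arrival. An edge deployment, however, may consist of many small clouds, each serving its own access points, with users in range of more than one site. In this paper we ask whether equilibria can still be found in such a system.

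We make three contributions. Our main result is that computing a pure equilibrium is PPAD-complete. An equilibrium always exists, but finding it is as hard as finding a mixed equilibrium of a general bimatrix game. This holds for the cost functions of [1], with identical clouds and two kinds of tasks. To our knowledge, no class of finite congestion games was previously known to have a PPAD-complete pure equilibrium problem.

Second, we show how the problem changes with the number of clouds. With one cloud, an equilibrium can be reached by best replies from every allocation. With two clouds and user-specific affine costs, no sequence of improvements need reach one. Nevertheless, a coordinator can compute an equilibrium in polynomial time for every fixed number of clouds.

Third, we determine up to a constant factor how well equilibria can be approximated for user-specific affine costs. Every factor below $\sqrt2$ is PPAD-hard, and every fixed factor above $e^2$ is reached quickly by uncoordinated best replies.

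Section II defines the game. Sections III, IV and V treat one or two clouds, a fixed number of clouds, and many clouds. Section VI concerns approximate equilibria. Earlier work is discussed in Section VII, and Section VIII concludes.

## II. System Model and Problem Formulation

### A. Communication and computation model

There are $K$ mobile users (MUs), a set $\mathcal I$ of APs, and $M\ge1$ clouds. AP $i$ is attached to exactly one cloud $\mu(i)$. MU $k$ is in range of the APs in $\mathcal I_k\subseteq\mathcal I$. She chooses a strategy $d_k\in\{0\}\cup\mathcal I_k$, where $0$ stands for local computing. In a profile $\mathbf d$, the load $n_i$ is the number of MUs that use AP $i$, and the load of cloud $m$ is $N_m=\sum_{i:\mu(i)=m}n_i$.

### B. Cost model

Local computing costs MU $k$ a constant $C^0_k$. Offloading through AP $i$ to cloud $m=\mu(i)$ costs her

$$C_k(\mathbf d)=f_{k,i}(n_i)+g_{k,m}(N_m).$$

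All data are rational, and every strategy has positive cost. We use three models, each contained in the next.

- In the **basic model** the offloading cost is $a_kn_i/B_i+b_kN_m/F_m$, with positive parameters. Here $B_i$ is the bandwidth of AP $i$ and $F_m$ is the capacity of cloud $m$. The pair $(a_k,b_k)$ describes the task: $a_k$ is proportional to its input size and $b_k$ to its number of CPU cycles.
- In the **affine model** the offloading cost is $a_{k,i}n_i+b_{k,m}N_m+c_{k,i}$, with nonnegative coefficients. This allows user-specific rates and fixed delays.
- In the **monotone model** $f_{k,i}$ and $g_{k,m}$ are arbitrary nondecreasing functions on $\{1,\dots,K\}$, given by tables.

The non-elastic game of [1] is the basic model with $M=1$ and $\mathcal I_k=\mathcal I$.

### C. Computation offloading game

For $\alpha\ge1$, a change from $d_k$ to $d_k'$ is an *$\alpha$-improvement step* if $\alpha C_k(d'_k,d_{-k})<C_k(\mathbf d)$. A profile that admits no such step is an *$\alpha$-NE*. For $\alpha=1$ we speak of improvement steps and Nash equilibria (NE). All equilibria in this paper are pure.

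In a *player-specific singleton congestion game*, each player chooses one resource and pays a player- and resource-specific nondecreasing function of its load. PPAD is the class of search problems introduced in [2]. It captures the complexity of approximating Brouwer fixed points.

## III. Equilibria in Case of One or Two Clouds

We first ask whether the MUs can reach an equilibrium by themselves. For one cloud, a simple transformation reduces the question to a classical result.

**Proposition 1.** *In the monotone model with $M=1$, some sequence of best replies leads from any given profile to a NE.*

*Proof.* Suppose that $s$ MUs other than $k$ compute locally. Every AP then gives MU $k$ the same cloud cost $g_{k,1}(K-s)$. Subtracting this amount from the costs of all her strategies does not change her improvement steps or best replies. AP $i$ now costs $f_{k,i}(n_i)$. Local computing costs $C_k^0-g_{k,1}(K+1-n_0)$, where $n_0=s+1$ counts the MUs that compute locally. This is nondecreasing in $n_0$.

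We have obtained a player-specific singleton congestion game, in which APs out of range can be given a prohibitive cost. In such games a best reply path leads from every profile to a NE [3]. ∎

With two clouds the conclusion fails, and so does the inductive step of the algorithm in [1], however the updates are scheduled.

**Theorem 2.** *There is a game in the affine model with 2 clouds, 5 APs and 15 MUs that has the following property. The first 14 MUs have a NE such that, after the last MU joins and plays her best reply, no sequence of improvement steps leads to a NE.*

*Proof.* Attach APs 1 and 2 to cloud 1, and APs 3, 4 and 5 to cloud 2. The first 14 MUs form five classes.

| Size | First option | Watched load | Target | Second option | Number using first option |
|---|---|---|---|---|---|
| 2 | AP 1 | $N_1$ | 6 | AP 3 | $1+x$ |
| 2 | AP 1 | $n_1$ | 2 | AP 5 | $1-y_1$ |
| 2 | AP 3 | $n_3$ | 2 | AP 2 | $1+y_2$ |
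| 4 | AP 4 | $N_2$ | 7 | AP 2 | $2+z$ |
| 4 | AP 4 | $n_4$ | 4 | local | $2-w$ |

The cost of the first option is the watched load. The cost of the second option is the target plus $1/2$. Hence an MU gains by leaving her first option exactly when the watched load is above the target, and by joining it exactly when the load is below the target. The last MU can use only AP 2, at cost 1. Outside the fifth class, local computing costs 100, so switching to it is never an improvement.

The last column defines variables $x,y_1,y_2\in\{-1,0,1\}$ and $z,w\in\{-2,\dots,2\}$. Let $\delta=y_1+y_2+z-x$. With the last MU on AP 2,

$$N_1=6-\delta,\quad n_1=2+x-y_1,\quad n_3=2-x+y_2,\quad N_2=7+\delta-w,\quad n_4=4+z-w.$$

The improvement steps are therefore exactly the changes of one variable by one unit, within its range, in the following directions:

$$x:\ \operatorname{sgn}\delta,\qquad y_j:\ \operatorname{sgn}(x-y_j),\qquad z:\ \operatorname{sgn}(w-\delta),\qquad w:\ \operatorname{sgn}(z-w).$$

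These rules are invariant under negating all variables. Define

$$S_1=\{x=y_1=y_2=-1,\ \ z\le\min(1,w+1)\},$$

$$S_2=\{z,w\ge1,\ \ \delta\ge0,\ \ y_1,y_2\le x,\ \ (y_1,y_2)\ne(1,1)\}.$$

Consider a state in $S_1$. We have $\delta=z-1\le0$, so $x,y_1,y_2$ cannot move. The variable $z$ moves toward $w+1$ and $w$ moves toward $z$, and both moves preserve $z\le w+1$. A step thus stays in $S_1$ unless it reaches $z=2$, in which case it enters $S_2$. A step is always available, since $z$ can increase if $z\le w$, and otherwise $w$ can increase.

Consider next a state in $S_2$. One of $y_1,y_2$ is at most $0$ and the other is at most $x$, so $\delta\le z$. The possible steps are as follows.

- The variable $x$ can only increase, and only if $\delta\ge1$.
- The variable $y_j$ can only increase, and only if $y_j<x$.
- The variable $z$ may increase. It can decrease only if $\delta>w\ge1$, and then $z\ge\delta\ge2$.
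- The variable $w$ moves toward $z\ge1$.

Every step thus stays in $S_2$ unless it reaches $x=y_1=y_2=1$, in which case it enters $-S_1$. Again a step is always available. If $y_j<x$, then $y_j$ can increase. Otherwise $y_1=y_2=x\le0$ and $\delta=x+z$. If $\delta>0$, then $x$ can increase. If $\delta=0$, then $z=1$ and $z$ can increase.

By symmetry, $S_1\cup S_2\cup(-S_1)\cup(-S_2)$ is closed under improvement steps and contains no NE.

Finally, take $(x,y_1,y_2,z,w)=(1,1,1,-2,-2)$. Without the last MU, all watched loads equal their targets except $N_2=8$, and no MU of the fourth class uses her first option. This is a NE of the first 14 MUs. The best reply of the last MU is AP 2, and the resulting state lies in $-S_2$. ∎

## IV. Equilibria in Case of a Fixed Number of Clouds

Theorem 2 calls for a method that does not follow improvement steps. We split each MU into copies and give every copy a forecast of the cloud loads, which leaves a singleton game. We then search for forecasts that nearly come true, and round the outcome.

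The search needs an equilibrium selection that reacts mildly to changes in the forecasts. We obtain one by adapting deferred acceptance [4], [5].

**Lemma 1.** *There is a polynomial time algorithm that computes a NE of a player-specific singleton congestion game with the following property. Changing the costs of one player changes the total load of any set of resources by at most one.*

*Proof.* Let the players be $1,\dots,Q$, and let $h_{p,i}(\ell)$ be the cost of player $p$ on resource $i$ at load $\ell$. Player $p$ lists her pairs $(i,\ell)$, $1\le\ell\le Q$, in increasing lexicographic order of $(h_{p,i}(\ell),\ell,i)$. She makes *offers* $(p,i,\ell)$ in this order, starting with the first. Offers to the same resource are ranked lexicographically by $(\ell,p)$.

An offer $(p,i,\ell)$ that has been made is *beaten* once at least $\ell$ other players have made higher offers to $i$. As long as the latest offer of some player is beaten, she makes her next offer. An offer with $\ell=Q$ cannot be beaten, so no list is exhausted. At the end, assign each player to the resource of her last offer, and let $X_i$ be the resulting loads. The unbeaten offers are exactly the last offers. We use two facts.

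(a) *If $(p,i,\ell)$ is a last offer, then $X_i\le\ell$.* The lowest last offer to $i$ has some level $\ell_0\le\ell$ and is unbeaten, so $X_i-1<\ell_0$.

(b) *If $(p,i,\ell)$ is beaten, then $X_i\ge\ell$.* The highest beaten offer to $i$ has level at least $\ell$, so at least $\ell$ players have made offers above it. These offers are unbeaten, and hence are last offers.

Let $(p,i,\ell)$ be a last offer and let $j\ne i$ be available to $p$. By (b), the pair $(j,X_j+1)$ does not precede $(i,\ell)$ in her list. Together with (a) this gives $h_{p,j}(X_j+1)\ge h_{p,i}(\ell)\ge h_{p,i}(X_i)$. The assignment is therefore a NE.

Now run the procedure with the same lists but without one player $p_0$, and let $X'$ be the loads. By induction on its steps, every offer of this smaller run is also made in the full run, because an offer beaten in the former is beaten in the latter.

By (a), the $X'_i$ last offers to $i$ in the smaller run have level at least $X_i'$. In the full run, either all of them are last offers, or one is beaten and (b) applies. In both cases $X_i\ge X_i'$. The totals differ by one, so $X$ equals $X'$ plus a unit vector. Since $X'$ does not depend on the costs of $p_0$, the lemma follows. ∎

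Consider a game in the monotone model, and set $g_{k,m}(K+1)=g_{k,m}(K)$. Let $q=M^2+1$ and $Q=qK$. Make $q$ copies of each MU and number them $p=1,\dots,Q$. For $t\in\{0,\dots,QK\}$ define

$$\tau_p(t)=\lceil (t+p)/Q\rceil,\qquad L(t)=\lceil t/Q\rceil,\qquad U(t)=\lfloor t/Q\rfloor+1 .$$

We have $L(t)\le U(t)\le\tau_p(t)\le L(t)+1$, and so

$$L(t)\le N\le U(t)\quad\Longrightarrow\quad N\le\tau_p(t)\le N+1\ \text{ for all }p. \tag{1}$$

Each grid point $s\in\{0,\dots,QK\}^M$ defines a singleton game among the copies. A copy $p$ of MU $k$ pays $C_k^0$ for local computing. On an AP $i\in\mathcal I_k$ that is used by $\ell$ copies, it pays

$$f_{k,i}(\lceil \ell/q\rceil)+g_{k,m}(\tau_p(s_m)),\qquad m=\mu(i).$$

Let $X_i(s)$ be the loads computed by Lemma 1, and let $Y_m(s)=\frac1q\sum_{i:\mu(i)=m}X_i(s)$. Changing one coordinate of $s$ by one changes the forecast $\tau_p$ of exactly one copy. Lemma 1 therefore gives

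$$|Y_m(s)-Y_m(s')|\le M/q\qquad\text{whenever }\|s-s'\|_\infty\le1. \tag{2}$$

We call $s$ *consistent* if $L(s_m)-M/q\le Y_m(s)\le U(s_m)+M/q$ for every cloud $m$.

**Lemma 2.** *Given a consistent grid point, a NE of the offloading game can be computed in polynomial time.*

*Proof.* Form a flow network in which every MU supplies one unit. MU $k$ has an arc to each strategy used by one of her copies. Each AP has an arc to its cloud, and the clouds and strategy $0$ have arcs to a sink. Sending $1/q$ for every copy gives a fractional flow. By integrality of flow polytopes, it is a convex combination of integral flows in which the flow on every arc is rounded up or down.

Draw an integral flow at random according to this combination. The load $N_m$ is a rounding of $Y_m(s)$ with mean $Y_m(s)$. By consistency, it lies outside $[L(s_m),U(s_m)]$ with probability at most $M/q$. Since $M^2/q<1$, there is a profile $\mathbf d$ in which every MU plays like one of her copies and

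$$\lfloor X_i/q\rfloor\le n_i\le\lceil X_i/q\rceil,\qquad L(s_m)\le N_m\le U(s_m)$$

for all $i$ and $m$. One flow computation with these integer bounds finds such a profile.

Consider a deviation of MU $k$, and the same deviation of a copy $p$ that plays $d_k$. We compare their costs term by term.

- If they leave AP $i$, the MU saves at most as much on this AP as the copy, since $n_i\le\lceil X_i/q\rceil$.
- If they join AP $j$, the MU pays at least as much on this AP as the copy, since $n_j+1\ge\lfloor X_j/q\rfloor+1=\lceil(X_j+1)/q\rceil$.
- If they stay in the same cloud, neither cloud cost changes. Otherwise, by (1), the MU saves at most as much as the copy on a cloud they leave, and pays at least as much on a cloud they join.

Their local costs are equal. The copy does not gain from the deviation, so neither does the MU. ∎

**Theorem 3.** *Every offloading game in the monotone model has a NE. One can be computed in time $((M^2+1)K^2+1)^M$ times a polynomial in the input size. When $M$ is part of the input, computing a NE is in PPAD.*

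*Proof.* Call cloud $m$ *rising* at $s$ if $s_m=0$ or $Y_m(s)>U(s_m)$. Let $v(s)$ be the unit vector $e_m$ of the first rising cloud, and let $v(s)=(-1,\dots,-1)$ if no cloud is rising. Since $U(QK)=K+1>Y_m(s)$, the point $s+v(s)$ always lies in the grid.

Extend $v$ linearly over the standard triangulation of the grid, which divides each unit cube according to the order of the coordinates. Then $\xi\mapsto\xi+v(\xi)$ maps $[0,QK]^M$ continuously into itself. By Brouwer's theorem there is a point $\xi$ with $\|v(\xi)\|_\infty<1/(2M)$. We show that any such point yields a consistent grid point.

Write $\xi$ as a convex combination of the vertices of its simplex. Let $\omega_m$ be the total weight of the vertices with $v=e_m$, and let $\omega_0$ be the remaining weight. Then $|\omega_m-\omega_0|<1/(2M)$ for all $m$, so any two of these $M+1$ weights differ by less than $1/M$. They sum to one, and hence all are positive. The simplex thus has a vertex $s^0$ at which no cloud is rising, and for each $m$ a vertex $s^m$ at which $m$ is rising. Consequently

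$$Y_m(s^0)\le U(s^0_m),\qquad Y_m(s^m)\ge L(s^m_m). \tag{3}$$

For two consecutive integers $t$, the intervals $[L(t),U(t)]$ are nested. They are equal unless one of the integers is a multiple of $Q$, and then that integer has the larger interval. In a unit cube containing the simplex, let $s^*$ be a corner that has the larger interval in every coordinate. By (2) and (3), $s^*$ is consistent, and Lemma 2 gives a NE. Trying all grid points gives the stated running time.

Finally, $v$ can be evaluated exactly in polynomial time at rational points, and its Lipschitz constant in the maximum norm is at most $2M$. For polynomially computable and polynomially continuous self-maps of a box, finding a point that is moved by less than a given tolerance is in PPAD [6]. The argument above turns such a point into a NE in polynomial time. ∎

## V. Equilibria in Case of Many Clouds

We now show that the problem is complete for PPAD. We reduce from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [7]. An instance consists of nodes and gates, and may contain cycles. The nodes of a gate are distinct. A solution gives each node $v$ a value $x_v\in\{0,1,\bot\}$ so that all gates are satisfied:

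- NOT$(u;w)$: if $x_u\in\{0,1\}$, then $x_w=1-x_u$.
- NOR$(u,v;w)$: if $x_u=x_v=0$, then $x_w=1$; if $x_u=1$ or $x_v=1$, then $x_w=0$.
- PURIFY$(u;v,w)$: at least one of $x_v,x_w$ is in $\{0,1\}$; if $x_u\in\{0,1\}$, then $x_v=x_w=x_u$.

Finding a solution is PPAD-complete, even if every node is an output of exactly one gate and an input of exactly one gate [7, Corollary 2.3].

We first recast the problem in a form that serves both of our reductions. A *link system* is a directed graph without loops, with in-degrees and out-degrees at most two, whose links are marked *low* or *high*. Let $0<\lambda\le\Lambda$. Give every link an *output* $o\ge0$, and let $z_v$ be the total output of the links entering $v$. The outputs form a *$(\lambda,\Lambda)$-solution* if every link leaving a node $u$ satisfies

$$\begin{aligned}\text{low link:}&\quad z_u=0\Rightarrow o\ge\Lambda,&&z_u\ge\lambda\Rightarrow o=0;\\ \text{high link:}&\quad z_u<\lambda\Rightarrow o\ge\Lambda,&&z_u\ge\Lambda\Rightarrow o=0.\end{aligned}\tag{4}$$

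**Lemma 3.** *From a Pure-Circuit instance as above one can construct a link system in polynomial time such that, for all $0<\lambda\le\Lambda$, every $(\lambda,\Lambda)$-solution yields a solution of the instance.*

*Proof.* Decode $x_v=1$ if $z_v=0$, $x_v=0$ if $z_v\ge\Lambda$, and $x_v=\bot$ otherwise. By (4), a link leaving $u$ has output at least $\Lambda$ if $x_u=1$, and output $0$ if $x_u=0$. A NOT or NOR gate is therefore realized by a low link from each input to the output.

For PURIFY$(u;v,w)$, add a node $u'$, low links $u\to u'$ and $u'\to v$, and a high link $u'\to w$. A value $x_u\in\{0,1\}$ is negated twice on its way to each output. Moreover, if $z_{u'}\ge\lambda$ then $x_v=1$, and otherwise $x_w=0$. The degree bounds follow from the restriction on the instance. ∎

We will encode $z_u$ in the load of a cloud. The difficulty is that an MU that reacts to this load also changes it. We cancel her effect with a second MU, who fills her place on the AP whenever she is absent.

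**Theorem 4.** *Computing a NE in the basic model is PPAD-complete, and so is computing a $1.05$-NE. This holds even if all of the following are true:*

- *all clouds have capacity 1 and at most 12 APs;*
- *every AP has bandwidth 2 or 3 and is in range of at most two MUs;*
- *every MU is in range of at most two APs;*
- *every task $(a_k,b_k)$ is $(0.01,\,1)$ or $(6,\,0.01)$.*

*Proof.* Membership follows from Theorem 3. For hardness, take the link system of Lemma 3 and create a cloud of capacity 1 for each node. Let $\rho_u\le6$ be three times the out-degree of $u$.

For a link $u\to w$, let $\theta=1$ if the link is low and $\theta=2$ if it is high. Create three copies of the following unit:

- an *inner* AP of bandwidth 3, attached to cloud $u$;
- an *outer* AP of bandwidth 2, attached to cloud $w$;
- a *monitor*, an MU with task $(0.01,1)$ and local cost $\rho_u+\theta+\frac12$, who is in range of the inner AP only;
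- a *filler*, an MU with task $(6,0.01)$ and local cost 5, who is in range of both APs.

A cloud has at most six inner and six outer APs, so its load never exceeds 18.

Consider a $1.05$-NE. A filler's cost on her outer AP lies in $[3,3.18]$. On her inner AP it lies in $[2,2.18]$ if the monitor computes locally, and in $[4,4.18]$ if the monitor offloads. The filler therefore uses the inner AP in the first case and the outer AP in the second. In particular, every inner AP carries exactly one MU.

Define the output of a link as the number of its fillers on outer APs. This equals the number of its monitors that offload. The load of cloud $u$ is then

$$N_u=\rho_u+z_u.$$

Consider a monitor of a link leaving $u$, and put $T=\rho_u+\theta\le8$. If $z_u>\theta$ and she offloads, her cost is at least $T+1>1.05(T+\frac12)$, which is impossible. If $z_u<\theta$ and she computes locally, offloading would cost her at most $T+0.01$. This is impossible too, because $1.05(T+0.01)<T+\frac12$.

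The output of the link is thus 3 if $z_u<\theta$, and 0 if $z_u>\theta$. These are the conditions (4) with $\lambda=2$ and $\Lambda=3$, and Lemma 3 completes the reduction. ∎

Two kinds of tasks are the least possible for such a result. With one kind, the game has Rosenthal's potential [8], and a minimum cost flow minimizes it, as in [9].

Theorem 4 also limits the methods that can work. Unless PPAD is contained in the local search class PLS, no local search with an efficiently computable objective and neighborhood has only equilibria as its local optima. This is so even if its steps need not benefit the MUs.

## VI. Approximate Equilibria

An MU may ignore small gains, so it is natural to ask how much tolerance makes the problem easy. In this section we work in the affine model.

### A. Hardness below $\sqrt2$

Fix a rational $\alpha$ with $1<\alpha<\sqrt2$, and let $r=\alpha^2$. Tolerant MUs respond only to large relative changes of a load, so a signal tends to weaken as it is passed on. We construct an amplifier that works whenever $r<2$.

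A *threshold MU* with threshold $\tau>0$ is in range of a *home* AP and an *away* AP, attached to different clouds. She watches the load of either her home AP or its cloud. Her cost at home is the watched load, her cost away is $\alpha\tau$, and her local cost is $3\tau$. In an $\alpha$-NE she never computes locally, since $3\tau>r\tau$. Furthermore,

$$\text{at home}\ \Rightarrow\ \text{watched load}\le r\tau,\qquad \text{away}\ \Rightarrow\ \text{watched load}\ge\tau-1. \tag{5}$$

For a positive integer $P$ define the positive integers

$$R(P)=\lfloor r(P+1)\rfloor+1,\qquad Z(P)=\lfloor r(R(P)+1)\rfloor+1-P .$$

A *cell of size $P$* is a cloud with two APs, its *input* and its *core*. The core is the home of two groups of threshold MUs and is in range of no one else:

- $P$ *fillers* watch the core, with threshold $P+1$;
- $R(P)$ *monitors* watch the cloud, with threshold $R(P)+1$.

The cell is *off* if the load of its input is $0$, and *on* if that load is at least $Z(P)$.

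**Lemma 4.** *Consider an $\alpha$-NE. If a cell is on, all its monitors are away and all its fillers are at home. If it is off, all its monitors are at home and all its fillers are away.*

*Proof.* Write $R=R(P)$, and let $n$ be the load of the core. We always have $n\ge P$: either all fillers are at home, or one is away and (5) applies.

If the cell is on, the load of the cloud is at least $Z(P)+P>r(R+1)$. By (5) all monitors are away. Then $n\ge P$ forces all fillers to be at home.

If the cell is off, the load of the cloud is $n$. Either all monitors are at home, or one is away and (5) applies, so $n\ge R>r(P+1)$. By (5) all fillers are away. Then $n\ge R$ forces all monitors to be at home. ∎

An input of $Z(P)$ MUs thus controls $P+R(P)$ MUs, and

$$\lim_{P\to\infty}\frac{P+R(P)}{Z(P+1)}=\frac{1+r}{r^2-1}=\frac1{r-1}>1. \tag{6}$$

The two groups move in opposite directions, so we use cells in pairs to collect both effects.

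**Theorem 5.** *For every fixed rational $\alpha$ with $1\le\alpha<\sqrt2$, computing an $\alpha$-NE in the affine model is PPAD-complete. This holds even if every cloud has at most two APs and every MU is in range of two APs.*

*Proof.* Membership follows from Theorem 3. For hardness we may assume $\alpha>1$. By (6), there is a $P_0\ge1$ such that $P+R(P)\ge Z(P+1)$ for all $P\ge P_0$. Set

$$P^*=Z(P_0+1),\qquad E=Z(P^*),\qquad\lambda=6E,\qquad\Lambda=16E .$$

These constants depend only on $\alpha$. Take the link system of Lemma 3. For each node $v$ create a cloud with a single AP $A_v$. For each link $u\to w$ create the following.

1. There are $E$ threshold MUs, called *probes*, whose home is $A_u$ and who watch $A_u$. Their threshold is $3E$ if the link is low and $8E$ if it is high.
2. There is an *entry cell* of size $P^*$. Its input is the away AP of the probes.
3. For $t=1,\dots,\Lambda$ there are two cells $H_t^+$ and $H_t^-$ of size $P_0+t$.
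4. The monitors of the entry cell have the input of $H_1^+$ as their away AP. Its fillers have the input of $H_1^-$.
5. For $t<\Lambda$, the monitors of $H_t^+$ and the fillers of $H_t^-$ have the input of $H_{t+1}^+$ as their away AP. The monitors of $H_t^-$ and the fillers of $H_t^+$ have the input of $H_{t+1}^-$.
6. The monitors of $H_\Lambda^-$ have $A_w$ as their away AP. The other three groups of the last pair have a spare AP, attached to a cloud of its own.

Consider an $\alpha$-NE. Define the output $o$ of a link as the number of monitors of its cell $H_\Lambda^-$ that are away.

Suppose that all probes of a link are away. Its entry cell is then on. By Lemma 4 and $R(P^*)\ge P^*=Z(P_0+1)$, the cell $H_1^+$ is on and $H_1^-$ is off.

Now let $t<\Lambda$, put $P=P_0+t$, and suppose that $H_t^+$ is on and $H_t^-$ is off. By Lemma 4 the input of $H_{t+1}^+$ has load $P+R(P)\ge Z(P+1)$, and the input of $H_{t+1}^-$ has load $0$. By induction $H_\Lambda^-$ is off, and $o=0$.

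If instead all probes are at home, the entry cell is off, so $H_1^-$ is on and $H_1^+$ is off. The same induction with the signs exchanged shows that $H_\Lambda^-$ is on. Hence $o=R(P_0+\Lambda)\ge\Lambda$.

It remains to locate the probes. At most two links leave $u$, so the load of $A_u$ consists of $z_u$ monitors and at most $2E$ probes. Consider the probes of a link with threshold $\tau$.

- If $z_u\ge2\tau$, the load exceeds $r\tau$, and by (5) they are all away.
- If $z_u<\tau-2E$, they are all at home. Indeed, if one were away, the load would be at most $z_u+2E-1<\tau-1$, contrary to (5).

Substituting $\tau=3E$ and $\tau=8E$ gives (4). The construction has constant size per link, so Lemma 3 completes the reduction. ∎

With one AP per cloud the game is a singleton game, and Lemma 1 solves it exactly. Theorem 5 thus applies to the smallest clouds for which hardness can be expected.

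**Corollary 1.** *In the monotone model, computing a $\beta$-NE is PPAD-complete for every fixed rational $\beta\ge1$.*

*Proof.* Use the construction above with $\alpha=4/3$. The cost of each strategy depends on at most one load, so raising all costs to an integer power $j\ge1$ gives a game in the monotone model. If $\alpha^j\ge\beta$, every $\beta$-NE of this game is an $\alpha$-NE of the original one. Membership follows from Theorem 3. ∎

### B. Convergence above $e^2$

For affine costs, a larger constant tolerance removes both the cycles and the hardness. The product of the MUs' costs then serves as a potential.

**Theorem 6.** *In the affine model with $\alpha>e^2$, every sequence of $\alpha$-improvement steps is finite. If all steps are best replies, their number is at most*

$$K+\frac{2K(1+\ln K)}{\ln\alpha-2}.$$

*Proof.* A move to local computing raises no other MU's cost. Suppose that an MU moves to AP $j$, and let $n$ and $N$ be the numbers of other MUs on $j$ and on its cloud. The increase of the AP load multiplies $n$ costs by at most $1+1/n$ each. An increase of the cloud load multiplies $N$ costs by at most $1+1/N$ each. The product of the other MUs' costs thus grows by a factor of at most

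$$(1+1/n)^n(1+1/N)^N<e^2,$$

where a factor with exponent $0$ is read as $1$. Every $\alpha$-improvement step therefore lowers $\sum_k\ln C_k$ by more than $\ln\alpha-2$. This proves finiteness.

To count best replies, define the *solo cost* of a strategy as its cost when no other MU offloads. The actual cost always lies between the solo cost and $K$ times the solo cost. Until MU $k$ first moves, let $u_k$ be the solo cost of her initial strategy. Afterwards, let $u_k$ be her smallest solo cost. Put $\Psi=\sum_k\ln(C_k/u_k)$.

We always have $\Psi\ge0$, and initially $\Psi\le K\ln K$. Right after a best reply of MU $k$ we have $C_k\le Ku_k$. The first move of an MU therefore raises $\Psi$ by at most $\ln K+2$, and there are at most $K$ such moves. Every other move lowers $\Psi$ by more than $\ln\alpha-2$. The bound follows. ∎

## VII. Related Work

Early games of computation offloading model contention in the wireless access only, and are potential games [10], [11]. Closest to our work is [1], which adds a cloud of limited capacity, exhibits an improvement cycle, and computes an equilibrium by induction on the users. Its authors later developed the model further [12], and treated periodic tasks [13] and several edge clouds managed by an operator [14], in each case with equilibrium algorithms. In [14] a device selects its AP and its cloud separately. In our model the AP determines the cloud, and our reductions rely on this. The cycle in [1] can be escaped by a suitable schedule, whereas the set of states in Theorem 2 cannot.

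Congestion games with common costs have pure equilibria [8], and computing one is PLS-complete in general [9]. With player-specific costs, equilibria exist and can be computed efficiently for singleton strategies [3] and for matroid strategies [15]. In general networks, deciding existence is NP-complete [16]. Milchtaich [17] asked which network topologies guarantee existence. Our games are player-specific congestion games on a tree of depth two, and they fall between these cases: existence is guaranteed, but the search problem is PPAD-complete.

PPAD-completeness is known for splittable congestion games with player-specific affine costs [18], where strategies are continuous. It is also known for approximate pure equilibria of Lipschitz polymatrix games [19], where exact pure equilibria need not exist. Theorem 4 concerns exact pure equilibria of a finite game. Our reductions start from Pure-Circuit [7], and link systems are a variant of the threshold games of Papadimitriou and Peng [20]. The new ingredients are the monitor and filler units and the amplifier, which realize such systems through congestion alone.

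Combining a fixed point theorem with unimodular rounding, as we do in Section IV, is a known technique from markets with indivisible goods [21]. Biró, Csáji and Schlotter [22] use Scarf's lemma and unimodularity for a stable admission problem with a similar two-level structure. They give a polynomial time algorithm for a fixed number of universities, and leave the general complexity of their problem open. Their model has fixed quotas and priorities in place of congestion costs.

## VIII. Conclusion

We have studied selfish offloading when each AP is attached to one of several congested edge clouds. Pure equilibria always exist, but computing one is PPAD-complete, already for identical clouds and two kinds of tasks. A coordinator can compute one in polynomial time if the number of clouds is fixed, although with user-specific affine costs selfish improvements can fail as soon as there are two clouds. For affine costs, approximation is PPAD-hard below the factor $\sqrt2$ and easy for fixed factors above $e^2$. We have not determined the exact threshold between these values, nor whether the exponent in the running time of Theorem 3 must grow with the number of clouds.
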